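# On the exact order of the higher-order response of nonlinear systems to discrete prolate spheroidal sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete prolate spheroidal sequences (DPSSs) have been proposed as simultaneous narrowband probes of nonlinear multiple-input multiple-output systems, because they suppress the Volterra terms above second order. In this work the size of that suppression is determined. The inputs are the first $M\le 2NW$ DPSSs of length $N$ and half-bandwidth $W$. The systems are causal and are constrained only by bounds on the magnitudes of their generalized frequency responses. The $Q$th root of the largest $Q$th-order output is found to within an absolute constant, uniformly in $N$, $W$, $M$ and $Q$. When the bounds are $\alpha^Q/Q!$ and $\alpha M(MW/N)^{1/4}$ is below an absolute constant, the worst-case error of the quadratic approximation has exact order $\alpha^3M^3(MW/N)^{1/4}$. This sharpens the $\epsilon$-quadratic theorem of Lepage and Ching, and removes its leakage term and its derivative hypothesis. For geometric bounds $\alpha^Q$, the convergence threshold is found to within a constant. Finally, for $M$ below a small multiple of $NW$, the least worst-case third-order response of any orthonormal narrowband input set of length $N$ is found to within a constant. It is attained by tapered multisines, and is smaller than that of the DPSSs by a factor of order at least $\sqrt{NW}$.

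## I. Introduction

In applications such as electrical stimulation of the brain, the connections of a network must be inferred from brief, narrowband excitation. It is then attractive to drive all inputs at once with orthogonal waveforms, and to separate their effects by inner products. This succeeds only if the nonlinear part of the response is small.

Lepage and Ching [1] proposed the discrete prolate spheroidal sequences (DPSSs) [2] for this task. Their main theorem concerns multiple-input multiple-output (MIMO) Volterra systems whose generalized frequency responses, and the in-band gradients of those responses, decay factorially with the order. It states that the output spectrum lies within some $\epsilon$ of its linear and quadratic parts. The $\epsilon$ obtained contains a term of order $\sqrt W$ and a term due to out-of-band leakage, and no lower bound is given. With the number of inputs fixed, this $\epsilon$ does not tend to zero as $N\to\infty$ at fixed $W$, and it diverges at fixed $NW$.

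In this paper the smallest admissible $\epsilon$ is determined to within constants. The inputs in the first three contributions are the first $M\le2NW$ DPSSs, and worst cases are taken over causal systems with given magnitude bounds. The contributions are:

1. Matching upper and lower bounds, up to a factor $C^Q$, on the worst-case response of each order $Q\ge3$ (Theorem 1). The governing bandwidth is $B\asymp\sqrt{MW/N}$ rather than $W$.
2. A two-sided $\epsilon$-quadratic theorem (Theorem 2). For factorially decaying bounds and small $\alpha M\sqrt B$, the least $\epsilon$ has order $\alpha^3M^3\sqrt B$. The same order holds for geometric bounds below a threshold, which is also found to within a constant.
3. For factorially decaying bounds and small $\alpha M\sqrt B$, the exact order of the energy of the whole nonlinear response. With a Lipschitz linear response, this gives a simultaneous error bound for all inner-product detectors (Corollary 1).
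4. For $M$ below a small multiple of $NW$, the least worst-case third-order response over all orthonormal narrowband inputs, to within a constant (Theorem 3).

Bounding a Volterra output spectrum by convolution powers of the input magnitude spectrum is due to Billings and Lang [3]. Convergence of Volterra series through a scalar majorant is treated in [4]. Those results apply to general inputs, and leave the convolution powers to be evaluated. That evaluation for the DPSSs is the main task here.

Slepian gave asymptotic forms of the discrete wave functions [2], and the concentration eigenvalues are bounded in [5], [6]. The differential equation of the continuous wave functions is analyzed by Sonin-type energy functions and uniform approximation in [7], [8]. Wu [9] has recently located the turning points of the discrete functions and bounded these functions pointwise. The energy-function method of Appendix C is taken from this literature. No novelty is claimed for the order of the turning points, which is rederived so as to cover all $N$ and $W$ needed here.

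Spacing tones to avoid intermodulation goes back to Babcock [10], and is standard in kernel measurement [11], [12]. Theorem 3 combines that idea with the Sidon sets of Erdős and Turán [13], and supplies a matching lower bound. To the best of our knowledge, the two-sided estimates in Theorems 1–3 are new.

Section II reviews the DPSSs and the Volterra expansion. The main results are in Sections III and IV. Section V compares the DPSSs with other inputs, and Section VI is a discussion.

## II. Background & Preliminaries

Table I lists the principal quantities. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Norms and convolutions of spectra are taken on the frequency circle $[-\frac12,\frac12]$.

**Table I. Key parameters**

| Symbol | Description |
|---|---|
| $N,\ W,\ M$ | Input length, half-bandwidth, number of inputs |
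| $B$ | Effective bandwidth, (3) |
| $g_Q$ | Bound on the $Q$th-order frequency responses |
| $S$ | Sum of the input magnitude spectra |
| $\Lambda_Q$ | Maximum of the $Q$-fold convolution $S^{*Q}$ |
| $\eta$ | Sum of the magnitudes of the first samples of the DPSS inputs |
| $\Phi_Q$ | Two-sided estimate of $\Lambda_Q^{1/Q}$, (9) |

### A. Discrete Prolate Spheroidal Sequences

Throughout, $0<W<\frac12$ and $1\le M\le2NW$. Put
$$s=\sin\pi W,\qquad n=\sqrt{N^2-1}.$$
Let $v^{(k)}$, $k=0,1,\dots$, be the orthonormal DPSSs, set to zero outside $[0,N-1]$. Let $V_k(f)=\sum_tv^{(k)}_te^{-i2\pi ft}$, and let $\lambda_k=\int_{-W}^W|V_k|^2df$. The following facts are from [2]. First,
$$\lambda_kv_t^{(k)}=\int_{-W}^WV_k(f)e^{i2\pi ft}\,df,\qquad 0\le t\le N-1.\tag{1}$$
Second, $v^{(k)}_{N-1-t}=(-1)^kv^{(k)}_t$, and $v^{(0)}$ has constant sign. Third, $e^{i(N-1)\phi}V_k(\phi/\pi)$ is a constant multiple of a real function $\psi_k(\phi)$, which is even or odd, has exactly $k$ zeros in $(-\pi W,\pi W)$, and satisfies
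$$(P\psi_k')'+R\psi_k=0,\qquad P=s^2-\sin^2\phi,\qquad R=n^2(b_k^2-\sin^2\phi).\tag{2}$$
Here $n^2b_k^2=n^2/2-2\theta_k$ in terms of Slepian's eigenvalue $\theta_k$. It is also known that $\lambda_k\ge\frac12$ for $k+1\le2NW$ [5, Thm. 3.3].

Define the effective bandwidth
$$B=\sqrt{Ms/n}.\tag{3}$$
It satisfies
$$2MW/N\le B^2\le4MW/N,\qquad B\le s\le\pi W.\tag{4}$$
Only $B\le s$, that is $M\le ns$, needs comment. Since $M\le N-1$ and $\sin x/x$ decreases on $(0,\pi/2]$,
$$\frac sM\ge\frac{\sin(\pi M/2N)}M\ge\frac{\cos(\pi/2N)}{N-1}\ge\frac1n .$$
The last step uses $\pi^2/(4N^2)\le2/(N+1)$, valid for $N\ge2$.

### B. Volterra Expansion of a Nonlinear MIMO System

As in [1], the constant term is taken to be zero, and output channel $m$ is
$$y_{m,t}=\sum_{Q\ge1}\ \sum_{\mathbf m\in\{0,\dots,M-1\}^Q}\ \sum_{t_1,\dots,t_Q\ge1}\gamma^{(Q)}_{m,\mathbf m,\mathbf t}\prod_{j=1}^Qu_{m_j,t-t_j}.\tag{5}$$
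The real kernel $\gamma^{(Q)}_{m,\mathbf m}$ consists of the Fourier coefficients of the generalized frequency response $\Gamma^{(Q)}_{m,\mathbf m}$. If $U_k$ is the transform of input $k$, the output spectrum is $Y_m=\sum_QT_{m,Q}$, where
$$T_{m,Q}(f)=\sum_{\mathbf m}\int\Gamma^{(Q)}_{m,\mathbf m}(f_1,\dots,f_Q)\prod_{j=1}^QU_{m_j}(f_j)\,df_1\cdots df_{Q-1}\tag{6}$$
and $f_Q=f-f_1-\dots-f_{Q-1}$.

For a nonnegative sequence $g=(g_Q)$, let $\mathcal C(g)$ be the class of systems whose responses are Borel functions with $|\Gamma^{(Q)}_{m,\mathbf m}|\le g_Q$. For real, nonzero, finitely supported inputs, put
$$S=\sum_{k=0}^{M-1}|U_k|,\qquad\Lambda_Q=\|S^{*Q}\|_\infty .$$
The function $S$ is even. The first assertion below is the bound of [3]. The second shows that causality does not reduce it.

**Lemma 1** (Worst-Case Output). *Every system in $\mathcal C(g)$ satisfies $|T_{m,Q}|\le g_QS^{*Q}$. For each $q$ there are finite-memory systems of order $q$ in $\mathcal C(g)$, indexed by a delay $D$, such that*
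$$e^{i2\pi Df}T_{m,Q}(f)\to g_QS^{*Q}(f)\qquad(D\to\infty)$$
*uniformly in $f$, for all $2\le Q\le q$.*

*Proof.* The bound is the triangle inequality in (6). Let $\chi_{k,D}$ be the Fejér mean, of degree less than $D$, of $\overline{U_k}/|U_k|$. It has real coefficients and modulus at most one. Hence $H_k=e^{-i2\pi Df}\chi_{k,D}$ is a real filter with lags in $[1,2D-1]$. Take $\Gamma^{(Q)}_{m,\mathbf m}=g_Q\prod_jH_{m_j}(f_j)$ for $Q\le q$. Then $e^{i2\pi Df}T_{m,Q}=g_QS_D^{*Q}$, where $S_D=\sum_k\chi_{k,D}U_k$. Since $S_D\to S$ in $L^2$, the convolution powers converge uniformly. ∎

Two inequalities are used repeatedly. For $Q\ge2$ and $0<F\le\frac12$,
$$\frac1{2QF}\Big(\int_{-F}^FS\,df\Big)^Q\le\Lambda_Q\le\|S\|_{Q/(Q-1)}^Q.\tag{7}$$
The right side is Young's inequality. The left side holds because the $Q$-fold convolution of $S\mathbf 1_{[-F,F]}$ is supported on an arc of length at most $2QF$.

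## III. Suppression of the Higher-Order Response to DPSS Input

In this section and the next, input $k$ is $v^{(k)}$ for $0\le k<M$. Define
$$\sigma_k^2=\frac1{\lambda_k}\int_{-W}^W\sin^2(\pi f)|V_k|^2df,\qquad E_k(f)=|v_0^{(k)}|\,\frac{|\sin(\pi Nf+k\pi/2)|}{|\sin\pi f|},\qquad\eta=\sum_{k<M}|v_0^{(k)}|.$$
Thus $\sigma_k$ measures the in-band spread of $V_k$, and $E_k$ describes the sidelobes caused by the jumps at the ends of $v^{(k)}$. The three parts of the next lemma are proved in Appendices A, B and C.

**Lemma 2** (In-Band and Out-of-Band Spectra). *For $k<M$:*

*(a) $\sigma_k^2\le(2k+1)s/n$, $\quad\int_{-W}^W|V_k|\,df\le\sqrt{2\lambda_k\sigma_k}$, $\quad$ and $\quad|v_0^{(k)}|\le2\sqrt{\sigma_k}$.*

*(b) $\displaystyle\int_{W<|f|\le1/2}\big||V_k|-E_k\big|\,df\le\sqrt{\frac{4\sigma_k}{3\pi\lambda_k}}$.*

*(c) $\displaystyle\int_{-B/2}^{B/2}S\,df\ge cM\sqrt B$.*

Part (a) gives $\sum_k\sigma_k^2\le MB^2$. By concavity,
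$$\sum_k\sigma_k\le MB,\qquad\sum_k\sqrt{\sigma_k}\le M\sqrt B,\qquad\eta\le2M\sqrt B.\tag{8}$$
Let $\ell_Q=\min\{Q-1,\ \log\frac1{2W}\}$, and set
$$\Phi_Q=M(5B)^{\frac12-\frac1Q}+\eta\,(2W)^{-\frac1Q}\,\ell_Q^{\,1-\frac1Q}.\tag{9}$$

**Theorem 1** (Exact Order of the $Q$th-Order Response). *For $0<W<\frac12$, $1\le M\le2NW$ and $Q\ge3$,*
$$c\,\Phi_Q\le\Lambda_Q^{1/Q}\le\Phi_Q.\tag{10}$$
*In particular,*
$$(cM)^QB^{(Q-2)/2}\le\Lambda_Q\le(2QM)^Q(5B)^{(Q-2)/2}.\tag{11}$$

By Lemma 1, $g_Q\Lambda_Q$ is the supremum of $|T_{m,Q}(f)|$ over $f$ and $\mathcal C(g)$.

*Proof.* Write $\Phi_Q=\Phi'+\Phi''$ for the two terms of (9), and let $p=Q/(Q-1)$.

*Upper bound.* Let $\rho(f)=1/(2|f|)$ for $W<|f|\le\frac12$, and $\rho=0$ in the band. Put $S_1=(S-\eta\rho)_+$. Then $S\le S_1+\eta\rho$ and $\|S_1\|_2\le\|S\|_2\le M$. Out of band, $E_k\le|v_0^{(k)}|\rho$. Lemma 2(a), (b) and (8) therefore give
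$$\|S_1\|_1\le\sum_k\Big(\sqrt{2\lambda_k}+\sqrt{\tfrac4{3\pi\lambda_k}}\Big)\sqrt{\sigma_k}\le M\sqrt{5B},$$
since the bracket is less than $2.07$ for $\frac12\le\lambda_k\le1$. By Hölder's inequality,
$$\|S_1\|_p\le\|S_1\|_1^{1-2/Q}\|S_1\|_2^{2/Q}\le\Phi'.$$
Also
$$\|\rho\|_p^p=(2W)^{1-p}\int_1^{1/(2W)}u^{-p}du\le(2W)^{1-p}\ell_Q,$$
so $\eta\|\rho\|_p\le\Phi''$. Hence $\|S\|_p\le\Phi_Q$, and (7) gives the upper bound in (10).

By (4), $(2W)^{-1}\le8/(5B)$, so
$$(2W)^{-1/Q}\le2(5B)^{-1/Q}.\tag{12}$$
With (8) this yields $\Phi''\le2(Q-1)\Phi'$, and the upper bound in (11) follows.

*Lower bound.* Apply (7) with $F=B/2$, and use Lemma 2(c) and $Q^{1/Q}\le\frac32$. This gives $\Lambda_Q^{1/Q}\ge c\Phi'$, which is the lower bound in (11).

Suppose first that $\eta\ell_Q\le4\pi M\sqrt B$. Then $\eta\ell_Q^{1-1/Q}\le\max(\eta,\eta\ell_Q)\le4\pi M\sqrt B$. By (12), $\Phi''\le C\Phi'$, and (10) follows.

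Suppose instead that $\eta\ell_Q>4\pi M\sqrt B$. Then $\ell_Q>1$ by (8). Take $F=We^{\ell_Q}\le\frac12$. Using $|\sin x|\ge\sin^2x$ in the numerator of $E_k$,
$$\int_{W<|f|<F}E_k\,df\ge\frac{|v_0^{(k)}|}\pi\int_W^F\frac{1-(-1)^k\cos2\pi Nf}f\,df\ge\frac{|v_0^{(k)}|}\pi(\ell_Q-1).$$
Here the oscillatory integral is at most $1/(\pi NW)<1$ in magnitude, by the second mean value theorem. The bound in Lemma 2(b) is at most $\sqrt{\sigma_k}$. Summing over $k$ and using (8),
$$\int_{-F}^FS\,df\ge\frac{\eta\ell_Q}\pi-2M\sqrt B\ge\frac{\eta\ell_Q}{2\pi}.$$
Since $(2QF)^{1/Q}\le\frac32e\,(2W)^{1/Q}$, (7) gives $\Lambda_Q^{1/Q}\ge c\Phi''$. Together with $\Lambda_Q^{1/Q}\ge c\Phi'$, this proves (10). ∎

For fixed $Q$ the response thus has order $M^QB^{(Q-2)/2}$. The factor $W^{(Q-2)/2}$ of [1] is reduced by a further factor of order $(M/NW)^{(Q-2)/4}$. The sidelobe term $\Phi''$ affects only the growth with $Q$.

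## IV. Quadratic Approximation and Orthogonality of the Response

**Definition 1** (Exponential and Geometric Classes). For $\alpha>0$, the *exponential class* is $\mathcal C(g)$ with $g_Q=\alpha^Q/Q!$. The *geometric class* is $\mathcal C(g)$ with $g_Q=\alpha^Q$.

Every exponential DPSS system of [1] lies in the exponential class. The two further conditions in [1, Def. 1], with constants $\beta$ and $\gamma$, are not imposed here.

**Definition 2** (Worst-Case Quadratic Error). Following [1], a system is *$\epsilon$-quadratic* if $|Y_m(f)-T_{m,1}(f)-T_{m,2}(f)|\le\epsilon$ for all $m$ and $f$. Let $\epsilon_*$ be the supremum of $\big|\sum_{Q=3}^qT_{m,Q}(f)\big|$ over all $q$, $m$, $f$ and all systems in $\mathcal C(g)$.

By Lemma 1,
$$\epsilon_*=\sup_f\sum_{Q\ge3}g_QS^{*Q}(f).\tag{13}$$
When this is finite, the series for $Y_m$ converges absolutely. Then $\epsilon_*$ is the least $\epsilon$ for which the whole class is $\epsilon$-quadratic.

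**Theorem 2** (Sharp $\epsilon$-Quadratic Theorem). *Let the inputs be the first $M\le2NW$ DPSSs, with $0<W<\frac12$.*

*(a) For every sequence $g$,*
$$\sum_{Q\ge3}g_Q(c\Phi_Q)^Q\le\epsilon_*\le\sum_{Q\ge3}g_Q\Phi_Q^Q .$$

*(b) For the exponential class, $\epsilon_*$ is finite and at least $c\,\alpha^3M^3\sqrt B$. If $\alpha M\sqrt B\le\frac1{50}$, then*
$$c\,\alpha^3M^3\sqrt B\le\epsilon_*\le110\,\alpha^3M^3\sqrt B .$$

*(c) For the geometric class, $\epsilon_*$ is finite if and only if $\alpha\|S\|_1<1$, and*
$$c\,\Phi_\infty\le\|S\|_1\le\Phi_\infty,\qquad\Phi_\infty:=M\sqrt{5B}+\eta\log\tfrac1{2W}.$$
*If $\alpha\Phi_\infty\le\frac12$, then $c\,\alpha^3M^3\sqrt B\le\epsilon_*\le1000\,\alpha^3M^3\sqrt B$.*

*Proof.* (a) The terms in (13) are nonnegative, so
$$\sum_{Q\ge3}2^{2-Q}g_Q\Lambda_Q\le\sup_{Q\ge3}g_Q\Lambda_Q\le\epsilon_*\le\sum_{Q\ge3}g_Q\Lambda_Q .$$
Now apply (10). The lower bounds on $\epsilon_*$ in (b) and (c) follow from $\epsilon_*\ge g_3\Lambda_3$ and (11).

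(b) The sequence $\Phi_Q$ converges to $\Phi_\infty$, so it is bounded and $\epsilon_*$ is finite. By (11),
$$\epsilon_*\le\sum_{Q\ge3}\frac{(2Q\alpha M)^Q}{Q!}(5B)^{(Q-2)/2}.$$
The first term is $36\sqrt5\,\alpha^3M^3\sqrt B$. The ratio of consecutive terms is at most $2e\sqrt5\,\alpha M\sqrt B\le\frac14$. Summing gives the bound.

(c) For $Q\ge3$,
$$\|S\|_1^Q\le\Lambda_Q\le\Lambda_3\|S\|_1^{Q-3}.\tag{14}$$
Hence $\Lambda_Q^{1/Q}\to\|S\|_1$, and (10) gives the estimate of $\|S\|_1$. If $\alpha\|S\|_1\ge1$, the series in (13) has infinite integral, so $\epsilon_*=\infty$. Otherwise (14) gives $\epsilon_*\le\alpha^3\Lambda_3/(1-\alpha\|S\|_1)$. By (11), $\Lambda_3\le216\sqrt5\,M^3\sqrt B$. ∎

Since $B<1$, one has $(\alpha M\sqrt B)^3\le\alpha^3M^3\sqrt B$. It follows from (b) that, along any sequence of admissible parameters, $\epsilon_*\to0$ for the exponential class if and only if $\alpha^{12}M^{13}W/N\to0$.

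**Remark 1** (Comparison with [1]). The series defining $\epsilon$ in [1, Eq. (41)] is at least
$$\frac{M^3}6\Big[\alpha^3V_{M,*}(1-\lambda_{\min})^{3/2}+\beta^3\sqrt{2W}\Big],$$
where $V_{M,*}=\max_k\|V_k\|_\infty\ge(4W)^{-1/2}$ and $\lambda_{\min}$ is the least eigenvalue among the inputs. Fix $M$ and $\alpha=\beta$, and let $N\to\infty$. At fixed $NW$, $\lambda_{\min}$ tends to a limit below one [2]. The two results then compare as follows.

| Regime | $\epsilon$ of [1] | $\epsilon_*$ |
|---|---|---|
| $W$ fixed | bounded away from zero | exact order $N^{-1/4}$ |
| $NW$ fixed | grows at least as $N^{1/2}$ | exact order $N^{-1/2}$ |

**Remark 2** (Smooth Systems). No smoothness hypothesis can improve the factor $(W/N)^{1/4}$. Consider $y_t=\alpha^3u_{0,t-1}^3/6$, for which the gradient condition of [1] holds with $\gamma=0$. Since $v^{(0)}$ has constant sign and unit energy, the Cauchy–Schwarz inequality gives $|\sum_t(v_t^{(0)})^3|\ge1/|V_0(0)|$. Appendix C shows that $|V_0(0)|\le C(N/W)^{1/4}$. The third-order output at $f=0$ is therefore at least $c\,\alpha^3(W/N)^{1/4}$ in magnitude.

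**Remark 3** (Modulated Inputs). Multiplying the inputs by $\cos2\pi f_0t$, or setting some of them to zero, does not increase any norm $\|S\|_p$. The upper bounds in Theorems 1 and 2 therefore hold for such inputs too.

The detector of [1] is the inner product $I_{m,m'}=\int Y_mV_{m'}^*\,df$. The next result bounds the errors of all $M$ detectors on an output channel together.

**Corollary 1** (Linearity and Orthogonality). *For the exponential class with $\alpha M\sqrt B\le\frac1{50}$,*
$$c\,\alpha^2M^2\sqrt B\le\sup\|Y_m-T_{m,1}\|_2\le150\,\alpha^2M^2\sqrt B,\tag{15}$$
*where the supremum is over the class. If also $|\Gamma^{(1)}_{m,k}(f)-\Gamma^{(1)}_{m,k}(0)|\le\Gamma'|f|$ for all $k$ and $|f|\le\frac12$, then*
$$\Big(\sum_{m'<M}\big|I_{m,m'}-\Gamma^{(1)}_{m,m'}(0)\big|^2\Big)^{1/2}\le150\,\alpha^2M^2\sqrt B+\Gamma'(MB+\eta).\tag{16}$$

*Proof.* Since $S$ is even, the Cauchy–Schwarz inequality gives $\Lambda_{2Q}=\|S^{*Q}\|_2^2$. The lower bound in (15) follows from Lemma 1 with $q=2$ and from (11) with $Q=4$. For the upper bound, (11) gives
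$$\|Y_m-T_{m,1}\|_2\le\sum_{Q\ge2}\frac{(4Q\alpha M)^Q}{Q!}(5B)^{(Q-1)/2}.$$
The first term is $32\sqrt5\,\alpha^2M^2\sqrt B$, and consecutive ratios are at most $\frac12$.

By Bessel's inequality, the left side of (16) is at most
$$\Big\|Y_m-\sum_k\Gamma^{(1)}_{m,k}(0)V_k\Big\|_2\le\|Y_m-T_{m,1}\|_2+\Gamma'\sum_k\|fV_k\|_2 .$$
By (1), $v^{(k)}$ agrees on $[0,N-1]$ with the sequence whose transform is $\lambda_k^{-1}V_k\mathbf 1_{[-W,W]}$. Hence
$$16\|fV_k\|_2^2\le\sum_{t\in\mathbb Z}\big(v^{(k)}_t-v^{(k)}_{t-1}\big)^2\le2|v_0^{(k)}|^2+4\sigma_k^2/\lambda_k .$$
So $\|fV_k\|_2\le|v_0^{(k)}|+\sigma_k$, and (8) completes the proof. ∎

By Parseval's theorem, (15) also measures the departure from linearity in the time domain.

## V. Narrowband Identification: Comparison with Other Inputs

In [1] the DPSSs are compared with sums of sinusoids by simulation. For the worst-case error, the comparison can be made with all narrowband inputs at once.

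**Definition 3** (Narrowband Probe). A *narrowband probe* is a set of $M$ real orthonormal sequences, index-limited to $[0,N-1]$, each having at least half of its energy in $(-W,W)$.

Lemma 1, (7), (13) and (14) hold for any probe. Put $L=NW$ and
$$\Theta=N^{-1/2}\big(M^{3/2}L^{-1/4}+M^3L^{-1}\big).$$

**Theorem 3** (Optimal Narrowband Probes).

*(a) Every narrowband probe has $\Lambda_3\ge c\Theta$. Hence $\epsilon_*\ge c\,\alpha^3\Theta$ for the exponential class.*

*(b) There is an absolute $c_0>0$ such that, for $M\le c_0L$, some probe of tapered multisines has $\Lambda_3\le C\Theta$, with out-of-band energy at most $CL^{-4}$ in each input. For this probe and the exponential class, $\epsilon_*\le C\alpha^3\Theta$ whenever $\alpha M\sqrt B\le\frac1{50}$.*

*Proof.* (a) Let $S_0=S\mathbf 1_{(-W,W)}$. Since $|U_k|\le\sqrt N$, the in-band energy condition gives $\|S_0\|_1\ge M/(2\sqrt N)$. By (7),
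$$\Lambda_3\ge\frac{\|S_0\|_1^3}{6W}\ge\frac{M^3}{48L\sqrt N}.\tag{17}$$
Centering the time index and applying Parseval's theorem gives $\big\||U_k|-|U_k(\cdot-f)|\big\|_2\le\pi N|f|$. So, for $|f|\le1/(4\pi N)$,
$$(S*S_0)(f)\ge\sum_k\int_{-W}^W|U_k(f')|\,|U_k(f'-f)|\,df'\ge M\big(\tfrac12-\pi N|f|\big)\ge\frac M4 .$$
As $S$ and $S_0$ are even,
$$\frac{M^2}{32\pi N}\le\|S*S_0\|_2^2=(S*S*S_0*S_0)(0)\le\Lambda_3\|S_0\|_1 .$$
Cube this, and use the first inequality of (17) to eliminate $\|S_0\|_1$. The result is $\Lambda_3^4\ge cM^6/(N^2L)$. With (17), this proves (a).

(b) Appendix D constructs a probe with the stated $\Lambda_3$ and leakage, and with $\|S\|_1\le CM\sqrt B$. By (13) and (14), $\epsilon_*\le\alpha^3\Lambda_3e^{\alpha\|S\|_1}/6$. ∎

For the DPSSs, Theorem 1 gives $\Lambda_3\asymp N^{-1/2}M^{13/4}L^{1/4}$. The ratio of this to $\Theta$ has order
$$\min\{M^{7/4}L^{1/2},\ M^{1/4}L^{5/4}\}.$$
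The DPSSs are therefore optimal to within a constant when $NW$ is bounded. For $M\le c_0NW$ they exceed the optimum by a factor of at least $c\sqrt{NW}$.

## VI. Discussion & Conclusions

The suppression of higher-order Volterra terms by the first $M\le2NW$ DPSSs is governed by the effective bandwidth $\sqrt{MW/N}$. No condition on derivatives is needed, and leakage does not produce an error floor. Leakage enters through the end values of the sequences, and matters for the convergence threshold of the geometric class.

There are three limitations. First, the constants have not been optimized, so the estimates describe orders of magnitude and may be conservative for short records. Second, the lower bounds are worst cases over classes defined by magnitude bounds alone, and the systems of Lemma 1 have long memory. If the gradient constant $\gamma$ of [1] is held fixed, the power of $M$ may be smaller, although the factor $(W/N)^{1/4}$ remains (Remark 2). Third, the detector bound (16) is not claimed to be sharp.

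Theorem 3 shows that maximal concentration and minimal distortion are different design goals. When $NW$ is large and some additional leakage is acceptable, tapered multisines have the smaller worst-case third-order response.

## Appendix A: In-Band Spectrum

Fix $k<M$ and drop the subscript. Since $P(\pm\pi W)=0$, multiplying (2) by $\psi$ and integrating over the band gives
$$\int P\psi'^2=n^2\int(b^2-\sin^2\phi)\psi^2 .\tag{18}$$
Hence $b^2>0$ and, taking $b>0$, $\sigma\le\min(b,s)$.

The zeros of $\psi$ in the open band are simple. Also $\psi(\pm\pi W)\ne0$. Indeed, a zero of order $r\ge1$ there would make $(P\psi')'$ vanish to order exactly $r-1$, and $R\psi$ to order at least $r$.

Let $\xi$ be a Lipschitz function vanishing at the $k$ zeros of $\psi$. Between these zeros,
$$P\xi'^2-R\xi^2=P(\xi'-\xi\psi'/\psi)^2+(P\xi^2\psi'/\psi)' .$$
On integration all boundary terms vanish, so
$$n^2b^2\int\xi^2\le\int\big(P\xi'^2+n^2\sin^2\phi\;\xi^2\big).\tag{19}$$

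Put $a^2=(2k+1)s/n$. It will be shown that
$$a\le s\ \Longrightarrow\ b\le a.\tag{20}$$
Let $h$ be the $k$th Hermite function, scaled so that $s^2h''+n^2(a^2-\phi^2)h=0$. Its $k$ zeros lie in $(-a,a)$, and $\phi hh'<0$ for $|\phi|\ge a$. If $a\le s<\pi W$, these zeros divide the band into $k+1$ intervals.

Choose $\xi\not\equiv0$ equal to a constant multiple of $h$ on each interval, and vanishing at the zeros of $\psi$. This is possible because there are $k$ linear conditions on $k+1$ constants. The right side of (19) is then at most
$$\int(s^2\xi'^2+n^2\phi^2\xi^2)=n^2a^2\int\xi^2+\big[s^2\xi\xi'\big]_{-\pi W}^{\pi W}\le n^2a^2\int\xi^2 .$$
This proves (20). Since $\sigma\le\min(b,s)$, it follows that $\sigma\le a$ in all cases.

Next, as in Carlson's inequality, the Cauchy–Schwarz inequality gives
$$\Big(\int_{-W}^W|V|\,df\Big)^2\le2\sigma^2\lambda\int_{-1/2}^{1/2}\frac{df}{\sigma^2+\sin^2\pi f}=\frac{2\sigma\lambda}{\sqrt{1+\sigma^2}}\le2\lambda\sigma .$$
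By (1), $|v_0|\le\sqrt{2\sigma/\lambda}\le2\sqrt\sigma$. This proves Lemma 2(a).

## Appendix B: Out-of-Band Spectrum

Let $\kappa(f)=(1-e^{-i2\pi f})^{-1}=\frac12-\frac i2\cot\pi f$. Multiply (1) by $e^{-i2\pi ft}$, with $f'$ as the variable of integration, and sum over $t$. For $W<f<1-W$ this gives
$$\lambda V(f)=\int_{-W}^WV(f')\Big[\kappa(f-f')+e^{-i2\pi(N-1)(f-f')}\,\overline{\kappa(f-f')}\Big]df' .$$
If $\kappa(f-f')$ is replaced by $\kappa(f)$, then by (1) the right side becomes
$$\lambda\Big[v_0\kappa(f)+v_{N-1}e^{-i2\pi(N-1)f}\,\overline{\kappa(f)}\Big]=\lambda\,\frac{v_0-v_{N-1}e^{-i2\pi Nf}}{1-e^{-i2\pi f}} .$$
Since $v_{N-1}=(-1)^kv_0$, this has modulus $\lambda E(f)$. Therefore
$$\big||V(f)|-E(f)\big|\le\frac1\lambda\int_{-W}^W|V(f')|\,\big|\cot\pi(f-f')-\cot\pi f\big|\,df' .$$
For fixed $f'$, the difference of cotangents has constant sign on $W<f<1-W$. Its absolute integral there is
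$$\frac1\pi\log\frac{\sin\pi(W+|f'|)}{\sin\pi(W-|f'|)}=\frac2\pi\operatorname{artanh}u,\qquad u=\frac{\tan\pi|f'|}{\tan\pi W}.$$
Changing the variable to $u$,
$$\int_{-W}^W\Big(\frac2\pi\operatorname{artanh}u\Big)^2\frac{df'}{\sin^2\pi f'}=\frac{8\cot\pi W}{\pi^3}\int_0^1\frac{\operatorname{artanh}^2u}{u^2}\,du=\frac{4\cot\pi W}{3\pi}.$$
The integral in $u$ equals $\int_0^\infty x^2/\sinh^2x\,dx=\pi^2/6$. By the Cauchy–Schwarz inequality and $\sigma\le s$,
$$\int_W^{1-W}\big||V|-E\big|\,df\le\frac{\sigma\sqrt\lambda}\lambda\sqrt{\frac4{3\pi s}}\le\sqrt{\frac{4\sigma}{3\pi\lambda}} .$$
This proves Lemma 2(b).

## Appendix C: Lower Bound on the In-Band Spectrum

Let $K=\max\{1,\lfloor(M+2)/4\rfloor\}$, so that $K\ge M/5$. For $k<K$,
$$b_k\le B,\qquad b_k^2\le s^2/2.\tag{21}$$
For $k\ge1$ this follows from (20), because $(2k+1)s/n\le B^2/2\le s^2/2$. For $k=0$, (20) gives $b_0^2\le s/n\le B^2$. Also, (19) with $\xi=1$ bounds $b_0^2$ by the mean of $\sin^2\phi$ over the band. That mean is at most $s^2/2$, because $\pi W\le\tan\pi W$.

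Fix $k<K$ and put $x=\sin^2\phi$. Below, integrals without limits are over $[0,\pi W]$, and $\psi$ is normalized by $\int\psi^2=1$. Thus $|V(f)|=\sqrt{\pi\lambda/2}\,|\psi(\pi f)|$ and $\int x\psi^2=\sigma^2$. Define
$$J_\pm=\int(b^2-x)_\pm\psi^2,\qquad\mathcal E=\int P\psi'^2 .$$
By (18) and parity, $\mathcal E=n^2(J_+-J_-)=n^2(b^2-\sigma^2)$. In particular $J_-\le J_+$. The inequality $P\sec^2\phi\le s^2$ is used in Steps 2 and 3.

*Step 1: a pointwise bound.* Let $G=PR\psi^2+(P\psi')^2$. By (2),
$$G'=(PR)'\psi^2=-n^2(s^2+b^2-2x)\sin(2\phi)\,\psi^2,\qquad G(\pi W)=0 .$$
Hence $G(0)\le3n^2s^2\int\sin\phi\,\psi^2\le3n^2s^2b$. Where $x\le b^2$, the function $G$ is nonincreasing and $R/P\le n^2b^2/s^2$. There $(R\psi)^2\le(R/P)G\le3n^4b^3$, so
$$(b^2-x)|\psi|\le\sqrt3\,b^{3/2}\qquad(x\le b^2).\tag{22}$$

*Step 2: energy away from the turning point.* Integrating by parts,
$$\int G\sec^2\phi=-\int G'\tan\phi=2n^2\int x(s^2+b^2-2x)\psi^2 .$$
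The left side is at most $s^2(n^2J_++\mathcal E)=n^2s^2(2J_+-J_-)$. On the right, use
$$x(s^2+b^2-2x)=b^2(s^2-b^2)+(x-b^2)(s^2-b^2-2x).$$
By (21), $b^2(s^2-b^2)\ge b^2s^2/2$, and the last factor lies in $[-\frac32s^2,s^2]$. The right side is thus at least $n^2s^2(b^2-2J_+-3J_-)$. Therefore
$$b^2\le4J_++2J_-\le6J_+ .$$
With (22), the integral of $|\psi|$ over $\{x\le b^2\}$ is at least $\sqrt b/(6\sqrt3)$. Since $\lambda\ge\frac12$,
$$\int_{|\sin\pi f|\le b}|V|\,df\ge\frac{\sqrt b}{6\sqrt{3\pi}}.\tag{23}$$

*Step 3: a lower bound on $b$.* One has $(P\tan\phi)'=P\sec^2\phi-2x\ge s^2-3x$ and $P\tan^2\phi\le s^2x$. Hence
$$s^2-3b^2\le\int(P\tan\phi)'\psi^2=-2\int P\tan\phi\;\psi\psi'\le2s\sigma\sqrt{\mathcal E}\le\frac sn(\mathcal E+n^2\sigma^2)=nsb^2 .$$
As $ns\ge1$ by (4), it follows that $b^2\ge s/(4n)$.

Now let $k\ge2$. No zero $\phi_0$ of $\psi$ in the band has $\sin\phi_0\ge b$, since otherwise $\int_{\phi_0}^{\pi W}P\psi'^2=\int_{\phi_0}^{\pi W}R\psi^2<0$. By parity, all $k$ zeros lie in $|\phi|<\arcsin b$. This interval has length at most $\pi b/\sqrt2$, because $b\le1/\sqrt2$.

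On it, $P\ge s^2/2$ and $R\le n^2b^2$. Between consecutive zeros, the integrals of $P\psi'^2$ and $R\psi^2$ are equal. Wirtinger's inequality then shows that these zeros are at least $\pi s/(\sqrt2\,nb)$ apart. Thus $b^2\ge(k-1)s/n$. Combining the two bounds,
$$b_k^2\ge\frac{(k+1)s}{8n}\qquad(k<K).\tag{24}$$

By (21), the range of integration in (23) lies in $|f|\le B/2$. Summing (23) over $k<K$ and using (24),
$$\int_{-B/2}^{B/2}S\,df\ge c\Big(\frac sn\Big)^{1/4}K^{5/4}\ge cM\sqrt B .$$
This proves Lemma 2(c). Finally, (22) at $\phi=0$ and (24) give $|V_0(0)|^2\le3\pi/(2b_0)\le C\sqrt{N/W}$, as used in Remark 2.

## Appendix D: The Multisine Probe

*Frequencies.* Let $L_0=L/108$ and take $c_0\le1/108$, so that $1\le M\le L_0$. Define
$$r_0=\max(M,\sqrt{L_0}),\qquad p=\lfloor L_0/r_0\rfloor,\qquad d=\lceil r_0/p\rceil,\qquad r=pd .$$
Then $L_0/(2r_0)\le p\le r_0$ and $r_0\le r\le2r_0$.

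The construction in [13], with Bertrand's postulate, gives a set $A_0\subset\{1,\dots,8p^2\}$ of size $p$ whose sums $a+a'$, $a\le a'$, are distinct. Let
$$A=\{da+j:\ a\in A_0,\ 0\le j<d\}.$$
Then $|A|=r$, and the elements of $A$ are at most $9dp^2\le18L_0=L/6$.

Every integer has at most $16pd^2\le Cr^3/L$ representations as an ordered sum of three elements of $A\cup(-A)$. To see this, fix the three signs and two of the offsets $j$. The third offset is determined modulo $d$, and a signed sum of three elements of $A_0$ is then prescribed. Two of the signs agree. After the remaining element is chosen, in one of $p$ ways, at most two ordered pairs are possible.

*Inputs.* Choose disjoint subsets $A_0',\dots,A_{M-1}'$ of $A$, each of size $\mu=\lfloor r/M\rfloor\ge r/(2M)$. Let $w_t=\sin^2(\pi t/N)$ for $0\le t<N$, and $w_t=0$ otherwise. Set
$$u_{k,t}=\nu\,w_t\sum_{a\in A_k'}\cos\frac{6\pi at}N,\qquad\nu^2=\frac{16}{3N\mu}\le\frac{CM}{Nr}.$$
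The sum $\sum_tw_t^2\cos(2\pi jt/N)$ equals $3N/8$ for $j=0$, and vanishes for $3\le|j|\le L$. The inputs are therefore orthonormal.

The third differences of $w$ have $\ell^1$ norm at most $CN^{-2}$. Its transform thus satisfies
$$|\hat w(f)|\le CN(1+N|f|)^{-3},\qquad|f|\le\tfrac12 .$$
All carrier frequencies are at most $W/2$ in magnitude. Hence $|U_k(f)|\le C\nu\mu N^{-2}|f|^{-3}$ out of band, and the out-of-band energy is at most $C\mu L^{-5}\le CL^{-4}$. This is below $\frac12$ if $c_0$ is small enough.

*Response.* The bound on $\hat w$ gives $\|\hat w\|_1\le C$ and $\sum_{j=0}^{N-1}|\hat w(f-j/N)|\le CN$. The second estimate therefore also holds for $|\hat w|^{*3}$. Since $S(f)\le\nu\sum_{a\in A\cup(-A)}|\hat w(f-3a/N)|$, the representation count yields
$$S^{*3}(f)\le\frac{C\nu^3r^3}L\sum_{|j|\le L/2}|\hat w|^{*3}(f-3j/N)\le\frac{C\nu^3r^3N}L\le\frac{C(Mr)^{3/2}}{L\sqrt N}\le C\Theta .$$
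Here each residue modulo $N$ occurs at most twice among the numbers $3j$, and $r\le2\max(M,\sqrt L)$. Finally,
$$\|S\|_1\le C\nu r\le C\sqrt{Mr/N}\le CM(ML)^{1/4}N^{-1/2}\le CM\sqrt B .$$
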